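# THE EXACT MINIMAX BIAS OF AFFINE EQUIVARIANT REGRESSION AT THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

Consider regression through the origin with $p$ centered normal carriers of unknown covariance, and standard normal errors. Maronna and Yohai (1993) showed that every regression and affine equivariant estimate has maximum bias at least $\tan\{\pi\varepsilon/(2(1-\varepsilon))\}$ over an $\varepsilon$-contamination neighborhood, and that a projection estimate comes within a factor of about 2 of this value. We prove that their lower bound is the minimax bias, for every $p$ and every $\varepsilon<1/2$. The estimate that attains it uses the values of $\varepsilon$ and of the error variance, and is not scale equivariant. A sample version satisfies the same bound asymptotically, uniformly over the neighborhood. The result follows from a sharp inequality for the upper envelope of any number of normal regression densities with arbitrary covariances. It does not extend to all spherical models: we give one with $p=2$ and double exponential errors at which, for small $\varepsilon$, no regression and affine equivariant estimate attains the corresponding bound.

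*AMS subject classifications.* Primary 62F35; secondary 62J05.
*Key words and phrases.* Minimax bias, regression, affine equivariance, contamination.

## 1. Introduction

Huber (1964) proved that no translation equivariant estimate of a symmetric unimodal location has smaller maximum bias than the median. Martin, Yohai and Zamar (1989) obtained the same property for the median of the slopes in regression with one carrier. For several carriers, two routes have been followed.

1. *Restricting the class of estimates.* Martin, Yohai and Zamar (1989) solved the minimax problem for M-estimates with general scale and for GM-estimates. The first solution has infinite sensitivity to small contaminations, and the bias of the second grows with the dimension.
2. *Approximating the unrestricted optimum.* Maronna and Yohai (1993) gave a lower bound for all regression and affine equivariant estimates. They also introduced the median projection (MP) estimate, whose maximum bias is about twice that bound. Donoho and Liu (1988) had met the same factor for minimum distance estimates. He and Simpson (1993) gave a lower bound of the same kind for general parametric families.

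These lower bounds compare only two models, and so do not involve the dimension. An estimate, however, must be close to all the models from which the data could have come. Affine equivariance adds a second difficulty, because each of these models measures the bias with its own covariance matrix.

The corrected projection (CMP) estimate of Maronna and Yohai illustrates the problem. With the covariance treated as known, it attains their bound under point mass contamination. Its affine equivariant version does not: at the normal model with $\varepsilon=0.20$ they computed a bias of 0.50, against a bound of 0.41. Later studies of projection and depth estimates include Adrover, Maronna and Yohai (2002) and Zuo (2021); see Adrover and Ruiz (2025) for a review. We know of no published determination of the minimax bias for $p\ge2$.

We show that at the normal model the Maronna–Yohai bound is the minimax bias, in every dimension and for every $\varepsilon<1/2$. Thus neither the number of carriers nor ignorance of their covariance has any cost in maximum bias. The class of estimates is the one for which the bound was stated, and does not require scale equivariance. Our estimate depends on $\varepsilon$ and on the error variance, and we do not give an efficient algorithm for it.

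The estimate is the center of the set of models compatible with the data. This idea is not new. Riedel (1991) proved that minimax-bias equivariant estimates exist in models generated by groups. For a normal mean with known covariance, Diakonikolas et al. (2018) combined a center of this kind with Jung's theorem, and came within a factor $\sqrt2$ of the lower bound for small $\varepsilon$. Our contribution is the sharp bound on the radius, Theorem 3.1. For infinitesimally close models with a common covariance, it reduces to Linhart's (1977) theorem that segments have the least mean width among convex sets of given circumradius.

Section 2 states the problem. Section 3 defines the estimate and derives its properties from Theorem 3.1. Section 4 gives the inequalities used in Section 5 to prove that theorem. Section 6 shows that the bound can fail to be attained at a nonnormal spherical model, and Section 7 compares the minimax bias with that of earlier estimates. Two proofs are deferred to the Appendix.

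## 2. Target model and the minimax problem

Let $P_{\alpha,\Sigma}$ be the distribution of $(y,x)$ when

$$y=\alpha'x+u,\qquad x\sim N(0,\Sigma),\quad u\sim N(0,1),\tag{2.1}$$

with $x\in\mathbb R^p$ independent of $u$ and $\Sigma$ positive definite. Any other given error variance is reduced to 1 by rescaling $y$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\xi$ for a standard normal variable. We put $\|t\|_\Sigma=(t'\Sigma t)^{1/2}$.

A functional $T$ is *regression equivariant* if replacing $y$ by $y+t'x$ adds $t$ to its value. It is *affine equivariant* if replacing $x$ by $Ax$, with $A$ nonsingular, multiplies its value by $A'^{-1}$. Let $\mathscr V(H_0,\varepsilon)$ consist of the distributions $(1-\varepsilon)H_0+\varepsilon H_1$ with $H_1$ arbitrary. The maximum bias of $T$ at $H_0=P_{\alpha_0,\Sigma_0}$ is

$$\beta(T,H_0,\varepsilon)=\sup\{\|T(H)-\alpha_0\|_{\Sigma_0}:H\in\mathscr V(H_0,\varepsilon)\}.$$

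For a regression and affine equivariant $T$, it does not depend on $(\alpha_0,\Sigma_0)$. Theorem 3.5 and formula (3.21) of Maronna and Yohai (1993) give, for every such $T$ and $0<\varepsilon<1/2$,

$$\beta(T,H_0,\varepsilon)\ge B_\varepsilon:=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}.\tag{2.2}$$

We recall the reason. If $\|\alpha\|_\Sigma=\tan\theta$, the maximum of the densities of $P_{\alpha,\Sigma}$ and $P_{-\alpha,\Sigma}$ has integral

$$2E\,\Phi(|\xi|\tan\theta)=1+2\theta/\pi.\tag{2.3}$$

When $\tan\theta=B_\varepsilon$ this equals $1/(1-\varepsilon)$. The normalized maximum then belongs to the neighborhoods of both models, and (2.2) follows.

We shall also use a simple bound on the total variation distance $\Delta$ between $P_{\alpha_1,\Sigma_1}$ and $P_{\alpha_2,\Sigma_2}$. Suppose that $\|\lambda\|_{\Sigma_1}\ge R\|\lambda\|_{\Sigma_2}$ for some $\lambda\ne0$. The event $|\lambda'x|\le c\|\lambda\|_{\Sigma_2}$ shows that

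$$\Delta\ge2\{\Phi(c)-\Phi(c/R)\}\qquad\text{for all }c>0.\tag{2.4}$$

## 3. A minimax-bias estimate

### 3.1. The envelope inequality

Given models $P_i=P_{\alpha_i,\Sigma_i}$, we write $f_i$ for the density of $(y,x)$, $g_i$ for that of $x$, and $\|\cdot\|_i$ for $\|\cdot\|_{\Sigma_i}$.

**THEOREM 3.1.** *Let $P_1,\dots,P_k$ be any models of the form (2.1), and put $U=\int\max_if_i$. If $U<2$, there is a vector $t$ such that*

$$\|t-\alpha_i\|_i\le\tan\frac{\pi(U-1)}2,\qquad i=1,\dots,k.$$

By (2.3), the bound cannot be improved for any value of $U$. The theorem is proved in Section 5.

### 3.2. Definition and robustness of the estimate

Let $\mathscr C$ be the class of intersections of at most $p$ sets of the form $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most 2 in $(y,x)$. Fix $\varepsilon$ and a tolerance $\eta\ge0$ with $2\varepsilon+(p+1)\eta<1$. The models compatible with a distribution $H$ are

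$$\mathscr F_\eta(H)=\{(\alpha,\Sigma):(1-\varepsilon)P_{\alpha,\Sigma}(C)\le H(C)+\eta\ \text{ for all }C\in\mathscr C\}.$$

When this set is nonempty, define

$$T_\eta(H)=\arg\min_t\ \sup\{\|t-\alpha\|_\Sigma:(\alpha,\Sigma)\in\mathscr F_\eta(H)\}.\tag{3.1}$$

Otherwise let $T_\eta(H)$ be the value of any fixed regression and affine equivariant estimate, for instance the MP-estimate.

**LEMMA 3.1.** *If $\mathscr F_\eta(H)$ is nonempty, the minimizer in (3.1) exists and is unique, and*

$$\|T_\eta(H)-\alpha\|_\Sigma\le\tan\frac{\pi\{\varepsilon+(p+1)\eta\}}{2(1-\varepsilon)}\qquad\text{for all }(\alpha,\Sigma)\in\mathscr F_\eta(H).\tag{3.2}$$

PROOF. Take $k\le p+1$ compatible models. Let $C_i$ be the set where $i$ is the first index maximizing $f_i$. These sets belong to $\mathscr C$ and form a partition, so

$$(1-\varepsilon)\int\max_if_i=(1-\varepsilon)\sum_iP_i(C_i)\le1+(p+1)\eta.\tag{3.3}$$

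Call $b$ the right-hand side of (3.2). By Theorem 3.1, any $p+1$ of the compact ellipsoids $\{t:\|t-\alpha\|_\Sigma\le b\}$, $(\alpha,\Sigma)\in\mathscr F_\eta(H)$, have a common point. By Helly's theorem, all of them do.

With $k=2$, (3.3) bounds the total variation distance between compatible models away from 1. By (2.4), the eigenvalues of their covariance matrices then lie in a compact subset of $(0,\infty)$. The square of the supremum in (3.1) is therefore finite and strongly convex in $t$, and has a unique minimizer. □

**THEOREM 3.2.** *Let $p\ge1$ and $0<\varepsilon<1/2$, and let $H_0$ be of the form (2.1). The estimate $T_0$ defined with this $\varepsilon$ is regression and affine equivariant, is Fisher-consistent at (2.1), and satisfies*

$$\beta(T_0,H_0,\varepsilon)=\inf_T\beta(T,H_0,\varepsilon)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)},$$

*where the infimum is over all regression and affine equivariant estimates.*

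PROOF. The family (2.1) and the class $\mathscr C$ are invariant under both groups of transformations. Equivariance therefore follows from the uniqueness in Lemma 3.1. Since $P_{0,\Sigma}$ is invariant under $x\mapsto-x$, equivariance implies Fisher-consistency. If $H\in\mathscr V(H_0,\varepsilon)$, then $(\alpha_0,\Sigma_0)\in\mathscr F_0(H)$. Now apply (3.2) and (2.2). □

REMARK 3.1. The argument after (2.2) shows that every functional, equivariant or not, has maximum bias at least $B_\varepsilon$ at some member of (2.1) with any prescribed $\Sigma$. Hence $T_0$ is also minimax among all functionals, including those that use the true covariance.

### 3.3. The sample version

Let $H_n$ be the empirical distribution of $n$ independent observations from $H$.

**THEOREM 3.3.** *Fix $p$ and $0<\varepsilon<1/2$, and let $\eta_n\to0$ with $n^{1/2}\eta_n\to\infty$. There is a constant $c=c(p,\varepsilon)$ such that*

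$$P\{\|T_{\eta_n}(H_n)-\alpha_0\|_{\Sigma_0}\le B_\varepsilon+c\,\eta_n\}\to1,$$

*uniformly in $\alpha_0$, $\Sigma_0$ and $H\in\mathscr V(P_{\alpha_0,\Sigma_0},\varepsilon)$.*

PROOF. Since $\mathscr C$ is a Vapnik–Chervonenkis class, $\sup_{C\in\mathscr C}|H_n(C)-H(C)|=O_P(n^{-1/2})$ uniformly in $H$ [see van der Vaart and Wellner (1996)]. Whenever this supremum is at most $\eta_n$, we have $(\alpha_0,\Sigma_0)\in\mathscr F_{\eta_n}(H_n)$, and (3.2) applies. □

## 4. Inequalities for several normal models

Let $\Delta_{ij}$ be the total variation distance between $P_i$ and $P_j$, so that $\int\max(f_i,f_j)=1+\Delta_{ij}$. Put

$$d_{ij}=\|\alpha_i-\alpha_j\|_i,\qquad m_{ij}=\frac{d_{ij}+d_{ji}}4,\qquad z_{ij}=\frac12\Big|\log\frac{d_{ij}}{d_{ji}}\Big|,$$

with $z_{ij}=0$ if $\alpha_i=\alpha_j$. The number $z_{ij}$ measures how much the two models disagree about the distance between them.

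We denote by $K_0$ and $K_1$ the modified Bessel functions of the second kind. We use $K_0'=-K_1$, $(zK_1)'=-zK_0$, the limit $zK_1(z)\to1$ as $z\to0$, and the values $K_0(0.2)=1.7527\ldots$ and $K_1(1.5)=0.27738\ldots$ [Abramowitz and Stegun (1964), Chapter 9].

### 4.1. Two and three models

**LEMMA 4.1.** *Let $\psi(z)=zK_1(z)\cosh z$, with $\psi(0)=1$. Then*

$$1-\Delta_{ij}\le\psi(z_{ij})\,\frac2\pi\operatorname{arccot}m_{ij}.\tag{4.1}$$

*Moreover $\psi\le1$ on $[0,3/2]$, so that*

$$\Delta_{ij}\ge\frac2\pi\arctan m_{ij}\qquad\text{if }z_{ij}\le3/2.\tag{4.2}$$

The proof is in the Appendix.

**LEMMA 4.2.** *For three models put $U_3=\int\max(f_1,f_2,f_3)$ and $S_3=\Delta_{12}+\Delta_{13}+\Delta_{23}$.*

(a) $U_3\ge S_3$.

(b) *If $m_{12}$, $m_{13}$ and $m_{23}$ are all at least $m>0$, then*
$$3(U_3-1)-S_3\ge(1-e^{-0.4m})\,U_3-m/4.$$

PROOF. Part (a) follows by integrating $\max_if_i\ge\sum_if_i-\sum_{i<j}\min(f_i,f_j)$.

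For (b), let $f_{(1)}\ge f_{(2)}$ be the two largest densities at a point. The left-hand side equals $\int(f_{(1)}-f_{(2)})$. Put $s=0.4m$ and $\ell_{ij}=\log(f_i/f_j)$. If $i$ and $j$ are the indices of the two largest densities, then $f_{(2)}-e^{-s}f_{(1)}=f_{(2)}(1-e^{|\ell_{ij}|-s})$. Therefore

$$f_{(1)}-f_{(2)}\ge(1-e^{-s})f_{(1)}-\sum_{i<j}\min(f_i,f_j)\,(s-|\ell_{ij}|)_+ .\tag{4.3}$$

Name the members of each pair so that $d_{ij}\ge2m$. Under $P_i$, the variable $\ell_{ij}$ is $u\,(\alpha_i-\alpha_j)'x$ plus a function of $x$. Given $x$, the expectation of $(s-|\ell_{ij}|)_+$ is largest when that function vanishes, by symmetry and unimodality. Thus each term of the sum in (4.3) has integral at most $2m\,E(0.2-|\xi u|)_+$, with $\xi$ independent of $u$.

The density of $|\xi u|$ is $(2/\pi)K_0$. Since $vK_1(v)\le1$, we have $K_0(v)\le K_0(0.2)+\log(0.2/v)$ for $v\le0.2$. Hence

$$E(0.2-|\xi u|)_+\le\frac{0.04}\pi\Big\{K_0(0.2)+\frac32\Big\}<0.0415 .$$

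The three terms contribute less than $6m(0.0415)<m/4$. □

### 4.2. Any number of models

Let $\nu$ be the odd function given by

$$\nu(a)=\Phi(a)-\tfrac12e^{-a^2/2},\qquad a\ge0.$$

The next inequality is the main tool. It will be applied to the conditional densities of $y$ at a fixed $x$, with $c_i=g_i(x)$. Because the $c_i$ are arbitrary, it requires no relation between the covariances.

**LEMMA 4.3.** *For all real $a_i$, positive $c_i$ and probability weights $w_i$, $1\le i\le k$,*

$$\int\max_ic_i\varphi(y-a_i)\,dy\ \ge\ \sum_iw_ic_ie^{-a_i^2/2}+2\sum_{i,j}w_iw_j\,|c_i\nu(a_i)-c_j\nu(a_j)|.\tag{4.4}$$

The proof is in the Appendix.

For the rest of this section suppose that $\|\alpha_i\|_i=B=\tan\theta>0$ for all $i$. We have $Ee^{-B^2\xi^2/2}=\cos\theta$. By (2.3), the number $N=E|\nu(B\xi)|$ satisfies

$$\cos\theta+2N=1+2\theta/\pi.$$

Define

$$\delta_{ij}=\frac1{2N}\int|g_i(x)\nu(\alpha_i'x)-g_j(x)\nu(\alpha_j'x)|\,dx.$$

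Take $a_i=\alpha_i'x$ and $c_i=g_i(x)$ in (4.4) and integrate over $x$. This gives

$$\int\max_if_i\ \ge\ 1+\frac{2\theta}\pi+4N\Big(\sum_{i,j}w_iw_j\delta_{ij}-\frac12\Big).\tag{4.5}$$

We bound $\delta_{ij}$ from below by projecting the carriers. For standard normal variables $\xi$ and $\xi^*$, jointly normal with correlation $r$, let

$$\Xi(r)=E[\nu(B\xi)\operatorname{sign}\xi^*]/N.$$

This function is odd and continuous, and $\Xi(1)=1$. Put

$$\kappa=\frac{\sin\theta+\sin^2\theta}{\pi N},\qquad L=\frac{1.3\,B}{\pi N}.$$

**LEMMA 4.4.** *The function $\Xi$ is increasing, $L\ge1$, and for $0\le r\le1$*

$$\Xi(r)\ge\min(\kappa,1)\,r,\qquad\Xi(r)\ge1-L(1-r).\tag{4.6}$$

*If $\sin\theta\le3/5$, then $\kappa\ge1$.*

PROOF. We have $N\Xi(r)=E[\nu(B\xi)\{2\Phi(r\xi/\sqrt{1-r^2})-1\}]$. Define $\chi\in[0,\theta]$ by $\tan\chi=B\sqrt{1-r^2}$. Differentiate in $r$, rescale $\xi$ and integrate by parts. Since $\nu'(a)=\varphi(a)+\frac12|a|e^{-a^2/2}$, the result is

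$$N\Xi'(r)=2\varphi(0)B\,E\nu'(\xi\tan\chi)=\frac B\pi\cos\chi\,(1+\sin\chi).$$

In particular $\Xi'>0$ and $\Xi'(0)=\kappa$. The function $\cos\chi(1+\sin\chi)$ increases up to $\chi=\pi/6$, where it equals $3\sqrt3/4<1.3$, and then decreases. So $\Xi'\le L$, which gives $L\ge1$ and the second inequality in (4.6).

It also follows that $\Xi$ is convex on an interval $[0,r_0]$, possibly reduced to a point, and concave on $[r_0,1]$. The first inequality in (4.6) holds on $[0,r_0]$ by convexity. It holds at both ends of $[r_0,1]$, and hence throughout.

Finally, $\pi N(\kappa-1)=\sin\theta+\sin^2\theta-\theta-\frac\pi2(1-\cos\theta)$ vanishes at $\theta=0$. Its derivative is $\sin\theta\,\{2\cos\theta-\pi/2-\tan(\theta/2)\}$, so it first increases and then decreases. At $\sin\theta=3/5$ its value is $0.96-0.64350\ldots-0.31415\ldots>0$. □

Now put

$$\rho_{ij}=\frac{\alpha_j'\Sigma_i\alpha_i}{B^2},\qquad D_{ij}=\frac{2-\rho_{ij}-\rho_{ji}}4.$$

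**LEMMA 4.5.** *If $D_{ij}>0$, then $r_{ij}=BD_{ij}/m_{ij}$ is at most 1, and $\delta_{ij}\ge\Xi(r_{ij})$.*

PROOF. Let $b_{ij}=\|\alpha_j-\rho_{ij}\alpha_i\|_i/B$, so that $(d_{ij}/B)^2=(1-\rho_{ij})^2+b_{ij}^2$. The triangle inequality in the plane gives

$$4m_{ij}/B\ge\{(4D_{ij})^2+(b_{ij}+b_{ji})^2\}^{1/2}.\tag{4.7}$$

Hence $r_{ij}\le1$. Fix $0<r<r_{ij}$ and put $h=r/\sqrt{1-r^2}$. By (4.7),

$$h\,(b_{ij}+b_{ji})<4D_{ij}.\tag{4.8}$$

Consider the open convex cone $\Omega_i=\{\lambda:\lambda'\Sigma_i\alpha_i>rB\|\lambda\|_i\}$, which contains $\alpha_i$, and define $\Omega_j$ likewise. We claim that $\Omega_i$ meets $-\Omega_j$. If not, there is a linear form $l$ which is positive on both $\Omega_i$ and $\Omega_j$. The vector $(\rho_{ij}+hb_{ij})\alpha_i-\alpha_j$ lies in the closure of $\Omega_i$, so

$$0<l(\alpha_j)/l(\alpha_i)\le\rho_{ij}+hb_{ij}.$$

The same holds with $i$ and $j$ exchanged. A positive number and its reciprocal add up to at least 2, and this contradicts (4.8).

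Take $\lambda\in\Omega_i\cap(-\Omega_j)$. The correlation of $\lambda'x$ with $\alpha_i'x$ exceeds $r$ under $P_i$, and its correlation with $\alpha_j'x$ is less than $-r$ under $P_j$. Therefore

$$2N\delta_{ij}\ge\int\{g_i\,\nu(\alpha_i'x)-g_j\,\nu(\alpha_j'x)\}\operatorname{sign}(\lambda'x)\,dx\ge2N\,\Xi(r).$$

Let $r$ increase to $r_{ij}$. □

The last lemma is a variant of the theorem of Motzkin and Straus (1965) for triangle-free graphs.

**LEMMA 4.6.** *Let $Q$ be a symmetric matrix with entries in $\{0,\frac12,1\}$. Suppose that $Q_{ij}=1$ implies $Q_{il}+Q_{jl}\le1$ for every $l$. Then $\sum_{i,j}w_iw_jQ_{ij}\le\frac12$ for all probability weights $w$.*

PROOF. Let $w$ maximize the sum, with value $q$. Then $\sum_lQ_{il}w_l=q$ for each $i$ in the support of $w$. If no pair in the support has $Q_{ij}=1$, then $q\le\frac12$. If some pair does, then $2q=\sum_lw_l(Q_{il}+Q_{jl})\le1$. □

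## 5. Proof of Theorem 3.1

### 5.1. Reduction

Let $B=\tan\theta$ be the minimum over $t$ of $\max_i\|t-\alpha_i\|_i$. We must show that $U\ge1+2\theta/\pi$, and may assume $B>0$.

By a regression transformation, we may take the minimizer to be $t=0$. Discard the models with $\|\alpha_i\|_i<B$, which does not increase $U$. The optimality of $t=0$ gives probability weights on the remaining models with $\sum_iw_i\Sigma_i\alpha_i=0$. Consequently

$$\sum_{i,j}w_iw_jD_{ij}=\frac12,\qquad\sum_iw_i\|t-\alpha_i\|_i^2\ge B^2\ \text{ for every }t.\tag{5.1}$$

Suppose, to reach a contradiction, that

$$U<1+2\theta/\pi.\tag{5.2}$$

Then $\Delta_{ij}<2\theta/\pi$ for all pairs, and (4.5) gives

$$\sum_{i,j}w_iw_j\delta_{ij}<\frac12.\tag{5.3}$$

### 5.2. Excluding very unequal metrics

We first show that $z_{ij}\le3/2$ for all pairs. Suppose instead that $d_{12}>e^3d_{21}$.

By (2.4) with $R=e^3$ and $c=2.5$, we have $\Delta_{12}>0.888$. Hence $2\theta/\pi>0.888$ and $B>5.6$. With $z=z_{12}$ we have $m_{12}=\frac12d_{21}e^z\cosh z$. Since $zK_1(z)$ is decreasing, (4.1) yields

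$$\frac{0.989}B\le\operatorname{arccot}B<\frac{\psi(z)}{m_{12}}=\frac{2zK_1(z)e^{-z}}{d_{21}}<\frac{0.186}{d_{21}}.$$

Thus $d_{21}<0.19B$.

By (5.1) with $t=\alpha_1$, some index $l$ has $d_{l1}\ge B$, and $l$ differs from 1 and 2. Either $z_{1l}>3/2$ and $\Delta_{1l}>0.888$, or (4.2) gives $\Delta_{1l}\ge(2/\pi)\arctan(B/4)$. The function $(2/\pi)\{\arctan B-\arctan(B/4)\}$ decreases for $B\ge2$ and is less than 0.283 at $B=5.6$. In both cases, Lemma 4.2(a) and (5.2) give

$$\Delta_{2l}<1+2\theta/\pi-\Delta_{12}-\Delta_{1l}<0.112+0.283=0.395.$$

For $R=2.4$ and $c=1.44$, the right-hand side of (2.4) exceeds 0.398. So the norms $\|\cdot\|_2$ and $\|\cdot\|_l$ differ by a factor less than 2.4. Then (4.2) applies to this pair, and $d_{l2}\le4m_{2l}<4\tan(0.395\pi/2)<2.86$. It follows that

$$d_{l1}\le d_{l2}+2.4\,d_{21}<2.86+0.456B<B,$$

which is a contradiction.

Therefore (4.2) holds for all pairs. In particular,

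$$m_{ij}<B\qquad\text{for all }i,j.\tag{5.4}$$

### 5.3. The case $\kappa\ge1$

If $D_{ij}>0$, then Lemma 4.5, (4.6) and (5.4) give $\delta_{ij}\ge r_{ij}\ge D_{ij}$. The inequality $\delta_{ij}\ge D_{ij}$ is trivial when $D_{ij}\le0$. So (5.1) and (5.3) are incompatible.

### 5.4. The case $\kappa<1$

Now $\delta_{ij}$ may be smaller than $D_{ij}$ for distant pairs. We compensate by showing that such pairs cannot form triangles.

By Lemma 4.4, $\sin\theta>3/5$. Put

$$m_0=\frac{\kappa B}L=\frac{\sin\theta+\sin^2\theta}{1.3},\qquad\theta_0=\arctan m_0,$$

and

$$Q_{ij}=\begin{cases}0,&\text{if }m_{ij}\le m_0,\\ 1/2,&\text{if }B>4\text{ and }m_0<m_{ij}\le B/2,\\ 1,&\text{otherwise.}\end{cases}$$

We first check that

$$LD_{ij}\le\delta_{ij}+(L-1)Q_{ij}.\tag{5.5}$$

We may assume $D_{ij}>0$, so that $D_{ij}=r_{ij}m_{ij}/B$. If $Q_{ij}=0$, then $LD_{ij}\le\kappa r_{ij}\le\delta_{ij}$ by (4.6) and Lemma 4.5. Otherwise $m_{ij}/B\le Q_{ij}$, and the second inequality in (4.6) gives

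$$LD_{ij}\le Q_{ij}Lr_{ij}\le Q_{ij}(\delta_{ij}+L-1).$$

This proves (5.5).

Next we show that $Q$ satisfies the hypothesis of Lemma 4.6. If it does not, there are three distinct models for which all three pairs have $m_{ij}>m_0$ and at least two have $Q_{ij}=1$. For these three models, (4.2) and (5.2) give

$$S_3>6\theta_0/\pi,\qquad1+2\theta_0/\pi<U_3<1+2\theta/\pi.\tag{5.6}$$

For $\sin\theta\ge3/5$, $m_0$ is an increasing and concave function of $\theta$, since the second derivative of $\sin\theta+\sin^2\theta$ is $2-\sin\theta-4\sin^2\theta$. The functions $\arctan m$ and $1.4(1-e^{-0.4m})-m/4$ are increasing and concave for $0\le m\le2$. Hence

$$F_1(\theta)=1.4(1-e^{-0.4m_0})-\frac{m_0}4-\frac6\pi(\theta-\theta_0),\qquad F_2(\theta)=3\theta_0-\theta-\frac\pi2$$

are concave in this range. Each is positive on an interval as soon as it is positive at the ends. Table 1 gives the values needed.

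TABLE 1. *Values at the ends of the two intervals*

| $\theta$ | $m_0$ | $\theta_0$ | $F_1$ | $F_2$ |
|---|---|---|---|---|
| $\arcsin(3/5)=36.87^\circ$ | 0.7385 | $36.44^\circ$ | 0.159 | |
| $55^\circ$ | 1.1463 | $48.90^\circ$ | 0.025 | $1.70^\circ$ |
| $\arctan4=75.96^\circ$ | 1.4702 | $55.78^\circ$ | | $1.37^\circ$ |

(i) Let $\theta\le55^\circ$. Since $\theta_0>36^\circ$, (5.6) gives $U_3>1.4$. Lemma 4.2(b) with $m=m_0$ and (5.6) then imply $F_1(\theta)<0$. But $F_1$ is positive on this range.

(ii) Let $55^\circ<\theta\le\arctan4$. Lemma 4.2(a) and (5.6) imply $F_2(\theta)<0$. But $F_2$ is positive on this range.

(iii) Let $B>4$. Two of the three pairs have $m_{ij}>B/2>2$, and $2\arctan2+\theta_0>126^\circ+55^\circ>180^\circ$. By (4.2) and Lemma 4.2(a), $U_3>2$, contrary to (5.6).

So Lemma 4.6 applies. Average (5.5) with the weights $w_iw_j$. By (5.1) and (5.3),

$$\frac L2<\frac12+\frac{L-1}2.$$

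This contradiction completes the proof of Theorem 3.1. □

## 6. A spherical model where the bound is not attained

The proof above uses numerical properties of the normal distribution. The next result shows that symmetry and unimodality alone would not suffice.

For spherical carriers and symmetric unimodal errors, with the bias measured in the Euclidean norm $|\cdot|$, the Maronna–Yohai bound is the quantile of order $1/(2(1-\varepsilon))$ of $u/x_1$. Call it $B^*_\varepsilon$.

**THEOREM 6.1.** *Let $p=2$, and let $H_0$ have $\alpha_0=0$, error density $\frac12e^{-|u|}$ and carrier density $(2\pi)^{-1}e^{-|x|}$. Then*

$$\liminf_{\varepsilon\to0}\ \frac{\inf_T\beta(T,H_0,\varepsilon)}{B^*_\varepsilon}\ge\frac{16}{9\sqrt3}>1.02,$$

*where the infimum is over all regression and affine equivariant estimates.*

PROOF. Here $E|x|=2$, and $u/x_1$ has a continuous density equal to $2/\pi$ at 0. Thus $B^*_\varepsilon\sim\pi\varepsilon/4$.

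Let $v_1,v_2,v_3$ be unit vectors with sum 0. For $s>0$ put $A_i=\exp\{s(v_iv_i'-I/2)\}$, which has determinant 1. Let $H_i$ have density

$$h_i(y,x)=(4\pi)^{-1}\exp(-|y-sv_i'x|-|A_ix|).$$

Each $H_i$ is the image of $H_0$ under an affine and a regression transformation. With $c_i=\operatorname{sign}(y)\,v_i'x/|x|$, the derivative of $\log h_i$ at $s=0$ is $|x|(c_i-c_i^2+\frac12)$.

The $c_i$ lie in $[-1,1]$ and add up to 0, so $c_i+c_j\le1$ for $i\ne j$. The largest derivative therefore corresponds to the largest $c_i$. Under $H_0$, that $c_i$ is the cosine of an angle uniform on $[0,\pi/3]$ and independent of $|x|$. By dominated convergence,

$$\int\max_ih_i=1+\frac{6s}\pi\int_0^{\pi/3}\Big(\cos\phi-\frac12\cos2\phi\Big)d\phi+o(s)=1+\frac{9\sqrt3}{4\pi}s+o(s).$$

For small $\varepsilon$, choose $s\sim4\pi\varepsilon/(9\sqrt3)$ so that this integral equals $1/(1-\varepsilon)$. The distribution $H$ with density $(1-\varepsilon)\max_ih_i$ lies in all three neighborhoods $\mathscr V(H_i,\varepsilon)$. By equivariance,

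$$\beta(T,H_0,\varepsilon)\ge\max_i|A_i^{-1}(T(H)-sv_i)|\ge e^{-s/2}s.$$

Divide by $B^*_\varepsilon$. □

## 7. Comparison with earlier estimates

Table 2 sets the minimax bias beside values reported in Table 1 of Maronna and Yohai (1993). Their figures for the MP- and CMP-estimates are maxima over point mass contaminations. The last row holds for arbitrary contaminations, with the estimate tuned to the $\varepsilon$ of each column.

TABLE 2. *Maximum biases at the normal model*

| Estimate | $\varepsilon=0.05$ | $\varepsilon=0.10$ | $\varepsilon=0.15$ | $\varepsilon=0.20$ |
|---|---|---|---|---|
| Least median of squares | 0.53 | 0.83 | 1.07 | 1.52 |
| MP | 0.163 | 0.36 | 0.56 | 0.82 |
| CMP | 0.085 | 0.19 | 0.31 | 0.50 |
| $T_0$ (minimax, all $p$) | 0.083 | 0.18 | 0.28 | 0.41 |

By Theorem 3.2, the gap between the last two rows is not forced by affine equivariance. By Theorem 6.1, a gap is unavoidable at some other spherical models. We have not determined whether the bound at the normal model can be attained by a scale equivariant estimate, or by a single estimate for all $\varepsilon$ at once.

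## APPENDIX

**PROOF OF LEMMA 4.1.** We may assume $d_{ij}\ge d_{ji}>0$. Put $z=z_{ij}$, $C=\cosh z$, $S=\sinh z$ and $g=(d_{ij}d_{ji})^{1/2}$, so that $m_{ij}=gC/2$.

Total variation does not increase when we pass to the statistics $X=(\alpha_i-\alpha_j)'x/g$ and $Y=y-(\alpha_i+\alpha_j)'x/2$. Under the two models, $X\sim N(0,e^{\pm2z})$ and $Y=\pm gX/2+u$. Let $\omega(g)$ be the integral of the minimum of these two bivariate densities, with $z$ held fixed. Then $1-\Delta_{ij}\le\omega(g)$.

Put $\omega^*(g)=(2/\pi)\operatorname{arccot}(gC/2)$. Both $\omega$ and $\omega^*$ tend to 0 as $g\to\infty$. So (4.1) will follow if $-\omega'\le-\psi(z)\,\omega^{*\prime}$.

For $h>0$, the derivative in $h$ of $\int\min\{c_1\varphi(y-h/2),c_2\varphi(y+h/2)\}\,dy$ is minus the height at which the two curves cross. That height is

$$(c_1c_2)^{1/2}\varphi(0)\exp\Big\{-\frac{h^2}8-\frac{\log^2(c_1/c_2)}{2h^2}\Big\}.$$

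We apply this with $h=g|X|$, $(c_1c_2)^{1/2}=\varphi(0)\exp(-\frac12X^2\cosh2z)$ and $\log(c_1/c_2)=X^2\sinh2z-2z$. Write

$$v=4/g^2,\qquad R=\{(1+vC^2)(1+vS^2)\}^{1/2},\qquad k(z)=zK_1(z).$$

Integrating over $X$ with the substitution $s=X^2/2$ gives

$$-\omega'(g)=\frac{e^{zvSC}}\pi\int_0^\infty\exp\Big(-\frac{R^2s}v-\frac{z^2v}{4s}\Big)ds=\frac{v\,e^{zvSC}\,k(zR)}{\pi R^2}.$$

Since $-\omega^{*\prime}(g)=vC/\{\pi(v+C^2)\}$, the ratio of the two derivatives is

$$A(v)=e^{zvSC}\,k(zR)\,\frac{v+C^2}{CR^2},\qquad A(0)=\psi(z).$$

It suffices to show that $A$ is nonincreasing. For $z=0$ it is constant, so let $z>0$.

The function $\zeta^{1/2}e^\zeta K_0(\zeta)=\int_0^\infty e^{-s}\{s(2+s/\zeta)\}^{-1/2}ds$ is increasing, and therefore $K_0(\zeta)/K_1(\zeta)\ge2\zeta/(1+2\zeta)$. The arithmetic–geometric mean inequality gives $dR/dv\ge SC$, and hence $R\ge1+vSC$. Also $1/(v+C^2)\le C^2/(1+vC^2)$. Using $k'/k=-K_0/K_1$, we obtain

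$$(\log A)'\le\frac{zSC}{1+2zR}-\frac{S^2}{1+vS^2}.$$

This is nonpositive, because $S(1+2zR)\ge S+2zS+2zvS^2C$ and $zC\le S+zS$. So (4.1) holds.

It remains to bound $\psi$. We have $\psi(0)=1$, $\psi(3/2)=0.978\ldots$, and $\psi(z)\to\infty$ as $z\to\infty$. If $\psi$ exceeded 1 somewhere in $[0,3/2]$, it would have a local maximum at some $z_1>0$ and a local minimum at some $z_2>z_1$. At a critical point $k'/k=-\tanh z$. Since $k''=k+k'/z$, at such a point

$$(\log\psi)''=\Big(2-\frac{\sinh2z}{2z}\Big)\Big/\cosh^2z.$$

The numerator is strictly decreasing. It cannot be nonpositive at $z_1$ and nonnegative at $z_2$. □

For Lemma 4.3 we need some notation. Put $\tilde\nu(a)=e^{a^2/2}\nu(a)$. This function is odd, and is strictly increasing because $\tilde\nu(a)=\int_0^\infty(e^{ay}-1)\varphi(y)\,dy$ for $a\ge0$. For $0\le s\le1$ put $J(s)=4s(1-s)$ and

$$G(s,a)=\begin{cases}s\,e^{-a^2/2}+J(s)\nu(a),&a\ge0,\\ 1-G(1-s,-a),&a<0.\end{cases}$$

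Then $G$ is continuous and $G(s,0)=s$. For every real $a$,

$$\frac{\partial G}{\partial s}=e^{-a^2/2}\{1+J'(s)\tilde\nu(a)\},\qquad G(0,a)\ge0,\qquad G(1,a)\le1.\tag{A.1}$$

**LEMMA A.1.** *For $0<s<1$ and real $\tau$, the function*

$$\Gamma(a)=e^{a^2/2-\tau a}\{\Phi(a-\tau)-G(s,a)\}$$

*is nondecreasing on $\mathbb R$. Moreover $0<G(s,a)<1$.*

PROOF. Replacing $(a,\tau,s)$ by $(-a,-\tau,1-s)$ changes the sign of $\Gamma$, so it suffices to consider $a\ge0$. Write $J=J(s)$ and define $\tau_0$ by $\Phi(-\tau_0)=s$. A centered square has larger standard normal probability than its inscribed disc, so $1-J=\{2\Phi(\tau_0)-1\}^2\ge1-e^{-\tau_0^2/2}$. That is,

$$\varphi(\tau_0)\ge J\varphi(0).\tag{A.2}$$

Differentiation gives

$$e^{\tau a}\Gamma'(a)=\int b(y)e^{ay}\varphi(y)\,dy+\tau(s-J/2),$$

where $b(y)=(y-\tau)_+-J(y-\tau)I(y>0)\ge0$. Let $b_1(y)=b(y)I(y>\min(\tau_0,0))$. Since $e^{ay}\ge1+ay$,

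$$e^{\tau a}\Gamma'(a)\ge\Big\{\int b_1\varphi+\tau(s-J/2)\Big\}+a\int y\,b_1(y)\varphi(y)\,dy.\tag{A.3}$$

We have $b_1(y)\ge(y-\tau)\{I(y>\tau_0)-J\,I(y>0)\}$. The term in braces in (A.3) is therefore at least $\varphi(\tau_0)-J\varphi(0)$, which is nonnegative by (A.2).

If $\tau\ge0$ or $\tau_0\ge0$, then $b_1$ vanishes for $y<0$, and the last integral in (A.3) is nonnegative. If both are negative, the part of that integral over $y>0$ is at least $(1-J)|\tau|\varphi(0)$. The part over $y<0$ is at least $-|\tau|\{\varphi(0)-\varphi(\tau_0)\}$. Their sum is nonnegative, again by (A.2). Hence $\Gamma'\ge0$.

For $\tau=\tau_0$ we have $\Gamma(0)=0$, and so $0<G(s,a)\le\Phi(a-\tau_0)<1$ for $a\ge0$. The case $a<0$ follows from the definition of $G$. □

**PROOF OF LEMMA 4.3.** Adjoin a component with $a=0$, weight 0 and an arbitrarily small coefficient $c$. This changes the left-hand side of (4.4) by at most $c$, so we may assume that some $a_i$ is 0.

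Put $n_i=c_i\nu(a_i)$, and consider the affine functions

$$l_i(s)=c_i\frac{\partial G}{\partial s}(s,a_i)=c_ie^{-a_i^2/2}+J'(s)\,n_i,\qquad0\le s\le1.$$

Their maximum $l$ is positive. We show that $\int_0^1l$ lies between the two sides of (4.4).

First number the components so that $n_1\ge n_2\ge\cdots$, and put $W_i=w_1+\dots+w_i$, with $W_0=0$. Then $J(W_i)-J(W_{i-1})=4w_i(\sum_{j>i}w_j-\sum_{j<i}w_j)$, and so

$$\int_0^1l\ge\sum_i\int_{W_{i-1}}^{W_i}l_i=\sum_iw_ic_ie^{-a_i^2/2}+4\sum_{i<j}w_iw_j(n_i-n_j).$$

This is the right-hand side of (4.4).

Now keep one component for each linear piece of $l$. Number them so that $l=l_i$ on $[s_{i-1},s_i]$, where $0=s_0<\dots<s_q=1$. Since $J'$ is decreasing, $n_1>\dots>n_q$. At $s_i$ the functions $l_i$ and $l_{i+1}$ have the same positive value. Dividing $n_i>n_{i+1}$ by that value gives

$$\frac{\tilde\nu(a_i)}{1+J'(s_i)\tilde\nu(a_i)}>\frac{\tilde\nu(a_{i+1})}{1+J'(s_i)\tilde\nu(a_{i+1})},$$

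with positive denominators. Hence $a_1>\dots>a_q$.

For $0<i<q$ define $\tau_i$ by $\Phi(a_i-\tau_i)=G(s_i,a_i)$, and put $\tau_0=\infty$ and $\tau_q=-\infty$. Since $a_{i+1}<a_i$, Lemma A.1 gives $\Phi(a_{i+1}-\tau_i)\le G(s_i,a_{i+1})$ for $0<i<q$. Together with (A.1) at the two ends, this yields for $1\le i\le q$

$$c_i\{\Phi(a_i-\tau_i)-\Phi(a_i-\tau_{i-1})\}\ge c_i\{G(s_i,a_i)-G(s_{i-1},a_i)\}=\int_{s_{i-1}}^{s_i}l>0.$$

In particular $\tau_i<\tau_{i-1}$. The left-hand side is thus the integral of $c_i\varphi(y-a_i)$ over $(\tau_i,\tau_{i-1})$, and these intervals are disjoint. Summing over $i$ gives $\int\max_ic_i\varphi(y-a_i)\,dy\ge\int_0^1l$. □
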